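# Interior point reduction method and the number of multi-local searches in convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduction methods for semi-infinite programming repeatedly search for all the local maximizers of a lower level problem. We study how many of these multi-local searches are needed when the constraint may also be evaluated at polynomially many chosen indices. We consider convex problems with a known Slater point, whose constraints are polynomials of fixed degree in the $n$ variables, are Lipschitz in the index, and have boundedly many local maximizers. When the index set is an interval, a randomized interior point reduction method finds a feasible $\varepsilon$-optimal point with $O(\log(B/\varepsilon))$ exact searches, where $B$ is a Slater ratio. This number does not depend on $n$, and no nondegeneracy is assumed. Methods that search only for global maximizers need order $n\log(1/\varepsilon)$ searches, and so do all methods when the index set is a three-dimensional cube. A dimension-free bound is also impossible on a square, for deterministic methods, and for general convex constraints.

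**Keywords:** semi-infinite programming; reduction method; multi-local optimization; interior point; oracle complexity

**AMS Subject Classifications:** 90C34; 90C25; 90C60

## 1. Introduction

This article presents a reduction-type method, together with lower complexity bounds, for the convex semi-infinite programming (SIP) problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x,t)\le 0\ \text{ for every } t\in T=[0,1]^m, \tag{P}$$

where $X\subset\mathbb R^n$.

Numerical methods for (P) differ in what they ask of the lower level problem $\max_t g(x,t)$; see [8]. Discretization methods evaluate $g$ on a grid. The basic exchange method computes a global maximizer. Reduction methods compute the local maximizers as well.

Pereira, Costa and Fernandes [14] combine a multi-local procedure, an interior point method and a cheap local adaptation of the indices. They assess their algorithm by the number $N_{ML}$ of multi-local calls, which lies between 3 and 16 in their tests, and they leave the analysis of the outer iteration open. Their design raises two questions. How small can $N_{ML}$ be guaranteed to be? And is it ever essentially better to compute all the local maximizers than the global ones?

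The known fast rates for reduction and related methods are local and rely on nondegenerate lower level maximizers [7,13,17]. Gebken and Ulbrich [6] obtain local superlinear convergence of the serious steps for maxima over infinite index sets. Global convergence is available for adaptive discretization [1,2]. Self-concordant barriers are known when the dependence on $t$ has a special explicit form, such as a Chebyshev system [5]. Without such structure, the best global bound logarithmic in $1/\varepsilon$ that we know of is the cutting plane bound of $O(n\log(1/\varepsilon))$ lower level solves [11].

We show that on an interval the factor $n$ can be removed, under the assumptions listed in the abstract and detailed in Section 2. The main observation is that the local maximizers at *one random interior point* allow us to construct a finite set of constraints that is accurate on the *whole* current region.

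The table gives the worst-case number of searches, for constant Slater ratio and a sufficiently large polynomial number of evaluations.

| Index set | Type of search | Number of searches |
|---|---|---|
| interval | multi-local | $O(\log(1/\varepsilon))$, for every $n$ |
| interval | global | $\Theta(n\log(1/\varepsilon))$ |
| square | multi-local | $\Omega((n/\log n)^{1/3})$, for $\varepsilon\le 1/(100\sqrt n)$ |
| cube | multi-local | $\Theta(n\log(1/\varepsilon))$ |

Section 2 states the assumptions and the algorithm. Section 3 treats the multi-local procedure. Section 4 treats the finite problem and proves the upper bound. Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Assumptions and reduction method

A convex body is a compact convex set with nonempty interior. The oscillation of a function is its maximum minus its minimum.

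**Assumption 2.1** *$X$ is a convex body, and $f$ is convex and continuous with oscillation at most 1 on $X$. A point $x^0\in X$ with $g(x^0,t)\le-1$ for all $t$ is known.*

**Assumption 2.2** *Each $g(\cdot,t)$ is a polynomial of degree at most $d$, where $d\ge1$, and is convex on $X$. There are constants $L\ge B\ge1$ such that, for $x\in X$ and $s,t\in T$,*
$$-L\le g(x,t)\le B,\qquad |g(x,t)-g(x,s)|\le L\|t-s\|.$$

**Assumption 2.3** *For almost every $x\in X$, the function $g(x,\cdot)$ has at most $D$ local maximizers in $T$, counting nonstrict and boundary ones.*

No differentiability in $t$ is required. The constant $L$ will enter only through its logarithm, so very narrow peaks are allowed.

A method knows $X$, $f$, $x^0$ and the constants. It learns about $g$ through three operations:

- An *evaluation* at $t\in T$ returns the function $g(\cdot,t)$.
- A *global search* at $x\in X$ returns the set of global maximizers of $g(x,\cdot)$.
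- A *multi-local search* at $x\in X$ returns the set of all its local maximizers.

The last operation is an exact version of the multi-local procedure of [14], with the threshold $\delta^{ML}$ used there set to infinity. We count these operations and do not count arithmetic. An *$\varepsilon$-solution* is a feasible point of (P) whose value is at most $f^*+\varepsilon$, where $f^*$ is the optimal value.

Until Section 5, $T=[0,1]$. Introduce a variable $u$, write $y=(x,u)$, and put
$$Y=X\times[0,2B],\qquad F(y)=f(x)+u,\qquad G_t(y)=g(x,t)-u .$$
The problem
$$\min_{y\in Y}F(y)\quad\text{subject to}\quad G_t(y)\le0\ \text{ for every }t\in T \tag{1}$$
has optimal value at most $f^*$. If $y$ is feasible for (1), convexity shows that
$$\hat x=\frac{x+ux^0}{1+u}\quad\text{is feasible for (P), and}\quad f(\hat x)\le F(y). \tag{2}$$

Choose an accuracy $\varepsilon\in(0,1)$, a failure probability $\beta\in(0,1)$ and a reduction factor $\Lambda\ge2$. Define
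$$K=\Big\lceil\frac{\ln(3B/\varepsilon)}{\ln\Lambda}\Big\rceil,\qquad A=2n+5,\qquad \eta=\frac1{2(n+2)\Lambda},\qquad R=\ln\frac{6L}{\eta^{K}},$$
$$\rho=\frac{\eta}{16A\,[64(n+1)A]^d},\qquad M=\frac{2^{d+3}DR}{\rho},\qquad \gamma=\rho\Big(\frac{\beta}{KM}\Big)^d,\qquad \delta_k=\frac{3B}{\Lambda^{k}}.$$

**Algorithm 2.1** (Interior point reduction algorithm)

Set $P_0=Y$ and $z^0=(\bar x,2B)$, where $\bar x$ is the centroid of $X$. For $k=0,\dots,K-1$:

1. Draw $y^k$ uniformly from $z^k+(P_k-z^k)/(4A)$.
2. Make one multi-local search at the $x$-component of $y^k$.
3. Extend the resulting set to a finite set $T^k$ by Algorithm 3.1.
4. Compute a solution $w^k$ of the reduced problem
$$\min_{y\in P_k}F(y)\quad\text{subject to}\quad G_s(y)\le0,\ s\in T^k .$$
5. Let $z^{k+1}$ be the centroid of
$$P_{k+1}=\{y\in P_k:\ G_s(y)\le0\ \text{for } s\in T^k,\ \ F(y)\le F(w^k)+\delta_{k+1}\}.$$

Return the point (2) formed from $z^K$.

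The run is abandoned if a step is undefined or the evaluation bound (6) below is exceeded. Steps 4 and 5 follow the pattern of the method of centres; compare [15].

## 3. The multi-local procedure

Write $\|h\|_P=\max_P|h|$. Let $P\subset Y$ be a convex body and $z\in P$. We call $(P,z)$ *regular* if the slack $\sigma(t)=-G_t(z)$ satisfies
$$\sigma(t)>0\quad\text{and}\quad\|G_t\|_P\le A\sigma(t)\qquad\text{for every } t\in T. \tag{3}$$
In this section $(P,z)$ is regular, $\sigma\ge\eta^K$, and $C=z+(P-z)/(4A)$.

For $y\in C$, convexity and (3) give
$$G_t(y)\le-\Big(1-\frac1{4A}\Big)\sigma(t)+\frac{\sigma(t)}4\le-\frac{\sigma(t)}2 .$$
The search is therefore made at a point that strictly satisfies every constraint $G_t\le 0$. Since $\eta^K/2\le-G_t(y)\le3L$, the function
$$\psi_y(t)=\ln(-G_t(y))$$
has oscillation at most $R$ and Lipschitz constant at most $e^R$.

### 3.1. Local adaptation procedure

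For almost every $y$, the search divides $T$ into at most $D+1$ intervals, none of which has a local maximizer of $t\mapsto G_t(y)$ in its interior. For $t_1<t_2<t_3$ in such an interval,
$$G_{t_2}(y)<\max\{G_{t_1}(y),G_{t_3}(y)\}.$$
Hence $\psi_y$ is first strictly increasing and then strictly decreasing there. Either part may be empty.

**Algorithm 3.1** (Local adaptation algorithm)

On each of these intervals:

1. By ternary search, enclose the maximizer of $\psi_y$ in a cell of length at most $\gamma e^{-R}$.
2. On the remaining parts, where $\psi_y$ is monotone, keep halving every cell whose endpoint values differ by more than $\gamma$.

Return the set $S$ of all endpoints of cells.

**Lemma 3.1** *Algorithm 3.1 uses $O\big(DR\gamma^{-1}(R+\ln\gamma^{-1})\big)$ evaluations, and $\psi_y$ has oscillation at most $\gamma$ on every final cell.*

*Proof* The second claim follows from monotonicity and the Lipschitz bound. On a monotone part, at most $R/\gamma$ cells are halved at each depth. No cell of length at most $\gamma e^{-R}$ is halved, so the depth is $O(R+\ln\gamma^{-1})$. The number of ternary search steps has the same bound. ∎

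### 3.2. Reduction on the whole region

The set $S$ was built from the values of the constraints at the single point $y$. Nevertheless, it represents the constraints throughout $P$.

**Theorem 3.2** *Suppose Assumptions 2.1–2.3 hold, $T=[0,1]$, and $(P,z)$ is regular with $\sigma\ge\eta^K$. If $y$ is uniform in $C$, then with probability at least $1-\beta/K$,*
$$\text{for every }t\in T\text{ there is }s\in S\text{ such that }\ \|G_t-G_s\|_P\le\eta\,\sigma(s). \tag{4}$$

The proof is in the Appendix. It uses the classical idea of measuring a curve through its random projections, as in Crofton's formula and in [9]. It also uses the Remez-type inequality of Brudnyi and Ganzburg [4]: if $V\subset\mathbb R^p$ is a convex body, $E\subset V$ has positive measure, and $h$ is a polynomial of degree at most $d$, then
$$\sup_V|h|\le\Big(\frac{4p\operatorname{vol}V}{\operatorname{vol}E}\Big)^d\sup_E|h| . \tag{BG}$$

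## 4. Finite optimization procedure

### 4.1. Preliminary results

The centroid $z$ of a convex body $V\subset\mathbb R^p$ satisfies $z-(V-z)/p\subset V$; see [16]. Thus, for any $y\in V$, we can write $z=(y+py')/(p+1)$ with $y'\in V$. If $h$ is convex and nonpositive on $V$, it follows that
$$\|h\|_V\le(p+1)|h(z)|. \tag{5}$$

We say that $(P_k,z^k)$ has *property $(I_k)$* if:

- it is regular, with slack $\sigma_k\ge\eta^k$;
- $P_k$ contains a solution of (1);
- $F$ has oscillation at most $\delta_k$ on $P_k$.

**Lemma 4.1** *Property $(I_0)$ holds. If $(I_k)$ holds and $T^k$ satisfies (4) for $(P_k,z^k)$, then $(I_{k+1})$ holds.*

*Proof* We have $\sigma_0(t)=|g(\bar x,t)-B|+B\ge1$. Applying (5) to $g(\cdot,t)-B$ gives
$$\|G_t\|_Y\le(n+1)|g(\bar x,t)-B|+B\le A\sigma_0(t).$$
The oscillation of $F$ on $Y$ is at most $1+2B\le\delta_0$. This proves $(I_0)$.

Now assume $(I_k)$, and let $C$ be the body sampled in Step 1. By convexity,
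$$w^k+(C-w^k)/\Lambda\subset P_{k+1}.$$
So $P_{k+1}$ is a convex body. It contains $v=w^k+(z^k-w^k)/\Lambda$, and $G_s(v)\le-\sigma_k(s)/\Lambda$ for $s\in T^k$.

Put $\sigma_{k+1}(t)=-G_t(z^{k+1})$. For $s\in T^k$, inequality (5) yields
$$\sigma_k(s)/\Lambda\le\|G_s\|_{P_{k+1}}\le(n+2)\,\sigma_{k+1}(s).$$
Given $t\in T$, take $s$ as in (4). Then
$$\|G_t-G_s\|_{P_{k+1}}\le\eta\,\sigma_k(s)\le\tfrac12\sigma_{k+1}(s).$$
Consequently $\sigma_{k+1}(t)\ge\frac12\sigma_{k+1}(s)\ge\eta^{k+1}$, and
$$\|G_t\|_{P_{k+1}}\le(n+\tfrac52)\,\sigma_{k+1}(s)\le A\,\sigma_{k+1}(t).$$

In particular, $z^{k+1}$ is feasible for (1). The solution $y^*$ of (1) contained in $P_k$ therefore satisfies $F(y^*)\le F(z^{k+1})$, so it belongs to $P_{k+1}$. Finally, $F(w^k)\le F\le F(w^k)+\delta_{k+1}$ on $P_{k+1}$. ∎

### 4.2. Global convergence and complexity of the algorithm

**Theorem 4.2** *Suppose Assumptions 2.1–2.3 hold and $T=[0,1]$. With probability at least $1-\beta$, Algorithm 2.1 returns an $\varepsilon$-solution of (P). It makes at most*
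$$K=\Big\lceil\frac{\ln(3B/\varepsilon)}{\ln\Lambda}\Big\rceil$$
*multi-local searches and at most*
$$\big(2nD\Lambda K\ln(3L)/\beta\big)^{c_0d^2} \tag{6}$$
*evaluations, where $c_0$ is an absolute constant.*

*Proof* Condition on any history for which $(I_k)$ holds. By Theorem 3.2 and Lemma 4.1, $(I_{k+1})$ then fails with probability at most $\beta/K$. Hence $(I_K)$ holds with probability at least $1-\beta$.

In that case $z^K$ is feasible for (1) and $F(z^K)\le f^*+\delta_K\le f^*+\varepsilon$. By (2), the output is an $\varepsilon$-solution. The bound (6) follows from Lemma 3.1 and the definitions of the parameters. ∎

**Corollary 4.3** *Under the same assumptions, let $Q_0$ be the value of (6) for $\Lambda=2$ and $\beta=1/3$. For every $Q\ge Q_0^2$, an $\varepsilon$-solution is found with probability at least $2/3$ using at most $Q$ evaluations and at most*
$$1+2c_0d^2\,\frac{\ln(3B/\varepsilon)}{\ln Q}$$
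*multi-local searches.*

*Proof* Take $\Lambda=2Q^{1/(2c_0d^2)}$. Then (6) is at most $Q_0\sqrt Q\le Q$. ∎

## 5. Lower bounds on the number of searches

In this section methods may be randomized and may use up to $Q\ge1$ evaluations. A method *solves* a class of instances if it returns an $\varepsilon$-solution of each instance with probability at least $2/3$.

Unless stated otherwise, the instances satisfy Assumptions 2.1–2.3 with
$$d=1,\qquad B=1,\qquad L\le\big(2nQ\ln(3/\varepsilon)\big)^{c_1},$$
where $c_1$ is an absolute constant. The values of $D$ below are polynomial, and $Q_0$ involves only $\ln L$. Hence there is a $Q$, polynomial in $n$ and $\ln(1/\varepsilon)$, with $Q\ge Q_0^2$. The upper and lower bounds can thus be compared with the same constants and the same budget.

**Theorem 5.1** *Let $m=1$ and $D=4n$. Every method that solves this class needs at least*
$$\min\Big\{n-1,\ \Big\lfloor\frac{\ln(1/(2\varepsilon))}{3\ln(200(n+Q))}\Big\rfloor\Big\}-1$$
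*multi-local searches.*

For linear constraints and $n\ge\ln(1/\varepsilon)$, Corollary 4.3 is therefore optimal up to a constant factor and an additive constant.

**Theorem 5.2** *Let $n\ge17$, $\varepsilon\le1/48$ and $k=\lfloor\log_{16}(1/(3\varepsilon))\rfloor$. More than $(n-1)k/4$ searches are needed in each of the following cases:*

*(i) $m=1$, $D=nk$, and the searches are global;*

*(ii) $m=3$, $D=1$, and the searches are multi-local.*

This order is attained by the centre of gravity method [11], applied to $f+\max\{0,\max_tg\}$ and followed by (2). Case (ii) extends to any fixed $m>3$ by subtracting $t_4+\dots+t_m$ from $g$.

**Theorem 5.3** *Let $n$ be sufficiently large, $\varepsilon\le1/(100\sqrt n)$ and $D=n$. Then $\Omega((n/\ln n)^{1/3})$ multi-local searches are needed in each of the following cases:*

*(i) $m=2$;*

*(ii) $m=1$, and $g(\cdot,t)$ is convex but need not be a polynomial.*

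**Theorem 5.4** *Let $m=1$, $n\ge3$, $D=2n$ and $\varepsilon\le1/(18n^{3/2})$. Every deterministic method that solves this class needs at least $\lfloor(n-1)/2\rfloor$ multi-local searches.*

The proofs are in the Appendix. The finite families of affine functions in Theorems 5.2–5.4 are adapted from standard constructions: the nested bisection of [11], analysed by string guessing as in [3], and chains of hidden directions as in [10,12]. The additional work is to place them in $T$ so that searches and evaluations reveal nothing more.

## 6. Conclusions

Under Assumptions 2.1–2.3 and on an interval, computing all the local maximizers removes the factor $n$ from the number of lower level solves. On a cube it gives no improvement in the worst case. The exact order on a square remains open.

These results concern the information that a method needs. The polynomial (6) is large, the searches are assumed exact, and no claim of practical efficiency is made. Nonconvex problems, and the convergence of the particular filter algorithm of [14], are not covered.

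## Appendix

### Proof of Theorem 3.2

Let $h\ne0$ be a polynomial of degree at most $d$. Applying (BG) on the segments that join $z$ to points of $P$ gives $\|h\|_P\le(16A)^d\|h\|_C$. Put $c=64(n+1)A$. A second application of (BG), to a sublevel set of $|h|$ in $C$, gives
$$\Pr\big\{|h(y)|\le(\theta/c)^d\|h\|_P\big\}\le\theta\qquad(0<\theta<1). \tag{7}$$

We now define breakpoints that do not depend on $y$. Put $\eta'=\eta/8$ and $t_0=0$. Let $t_{i+1}$ be the smallest $t\in(t_i,1]$, if there is one, such that
$$\|G_t-G_{t_i}\|_P=\eta'\sigma(t_i).$$
By the Lipschitz condition and the lower bound on $\sigma$, the construction ends at some $t_N$.

Let $h_i=G_{t_{i+1}}-G_{t_i}$ and $Z_i=|\psi_y(t_{i+1})-\psi_y(t_i)|$. Both $|G_{t_i}(y)|$ and $|G_{t_{i+1}}(y)|$ are at most $2A\sigma(t_i)$. Hence
$$Z_i\ge\frac{|h_i(y)|}{2A\sigma(t_i)}=\frac{\eta'}{2A}\,\frac{|h_i(y)|}{\|h_i\|_P}.$$
Since $\rho=\eta'/(2Ac^d)$, inequality (7) implies
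$$\Pr\{Z_i\le\rho\theta^d\}\le\theta. \tag{8}$$

We use (8) twice. First, the total variation of $\psi_y$ is almost surely at most $2(D+1)R\le4DR$, by Section 3.1. Taking $\theta=1/2$ gives
$$N\rho\,2^{-d-1}\le\mathbb E\sum_{i<N}Z_i\le4DR ,$$
so $N\le M$. Second, taking $\theta=\beta/(KM)$ shows that, with probability at least $1-\beta/K$, every $Z_i$ exceeds $\gamma$.

On this event, Lemma 3.1 shows that no cell contains two breakpoints. Each cell is therefore covered by at most two consecutive intervals of the partition of $T$ defined by the breakpoints. Let $t_i$ be the left end of the first of them. For every $t$ in the cell,
$$\|G_t-G_{t_i}\|_P\le\big(\eta'+\eta'(1+\eta')\big)\sigma(t_i)\le3\eta'\sigma(t_i).$$
In particular, an endpoint $s\in S$ of the cell satisfies $\sigma(s)\ge(1-3\eta')\sigma(t_i)\ge\frac34\sigma(t_i)$. Thus
$$\|G_t-G_s\|_P\le6\eta'\sigma(t_i)\le\eta\,\sigma(s).\qquad∎$$

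### Common setting for the lower bounds

From now on $\nu=n-1$, and the variables of (P) are $(x,u)\in X_0\times[0,2]$, where $0\in X_0\subset\mathbb R^\nu$. The objective is $u/2$. The constraint is $h(x,t)-u\le0$ with $h\le1$, so $(0,2)$ is a Slater point and $B=1$. Answers to searches do not depend on $u$.

### Proof of Theorem 5.1

Let $k$ be the minimum in the statement; we may assume $k\ge2$. Put
$$\omega=\frac1{200(n+Q)},\qquad r_j=\frac{\omega^{j-1}}4,\qquad a_j=\omega^{2j},\qquad X_0=[0,1]^\nu .$$
Choose independently $c_j$ uniform in $[\frac14,\frac34]$ and $s_j$ uniform in $[-\frac12,\frac12]$. Define
$$p_1=\tfrac12,\quad p_{j+1}=p_j+s_jr_j,\quad I_j=[p_j-r_j,p_j+r_j],\quad J_j=[p_j-2r_j,p_j+2r_j].$$
Then $J_1=T$, and $J_{j+1}$ lies in the interior of $I_j$.

Let $b_j(x,\cdot)$ be the continuous function that equals
$$a_j\big(1+(x_j-c_j)(t-p_j)/r_j\big)\quad\text{on }I_j,$$
vanishes outside the interior of $J_j$, and is affine on the two remaining intervals. Put $h_l=b_1+\dots+b_l$. The instance is $h=h_{k-1}$ or $h=h_k$, according to a fair coin.

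Each of the at most $4k-1$ affine pieces has a slope that is a nonconstant affine function of $x$. Hence Assumption 2.3 holds with $D=4n$. Assumption 2.2 holds with $L=3$.

*Optimal values.* On $I_j$ we have $h_j=V_j+\xi_j(t-p_j)/r_j$, where
$$\xi_0=0,\quad \xi_j=\omega\xi_{j-1}+a_j(x_j-c_j),\qquad V_1=a_1,\quad V_{j+1}=V_j+s_j\xi_j+a_{j+1}.$$
Inspecting the breakpoints gives $\max_th_l=\max_{j\le l}(V_j+|\xi_j|)$. For $b\ge0$ and $|s|<1$,
$$\min_\xi\max\{|\xi|,\,s\xi+b\}=\frac b{1+|s|}.$$
Minimizing successively over $\xi_l,\dots,\xi_1$ gives
$$\min_x\max_th_l=\sum_{j\le l}a_j\prod_{i<j}(1+|s_i|)^{-1}.$$
The minimizer has $|\xi_j|\le2a_{j+1}$. Thus $|x_j-c_j|\le2\omega+2\omega^2$, and it lies in $X_0$.

The optimal values of $u$ in the two instances differ by at least $a_k(2/3)^{k-1}>\omega^{3k}\ge2\varepsilon$. No point is an $\varepsilon$-solution of both.

*Information.* The absolute slopes of the functions $b_i$ with $i>j$ sum to at most
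$$\sum_{i>j}2a_i/r_i\le4\omega a_j/r_j.$$
If $|\xi_j|>4\omega a_j$, then $h$ and $h_j$ are strictly monotone on $I_j$ in the same direction. They agree outside $J_{j+1}$, so they have the same local maximizers.

Suppose a method makes at most $k-2$ searches. Consider the modified run in which the initial evaluations are answered using $h_1$, while search $q$ and the evaluations that follow it are answered using $h_{q+1}$.

In this run the point of search $q$ is independent of $c_{q+1}$, so the answer is incorrect with probability at most $16\omega$. An evaluation answered using $h_j$ is made independently of $s_j$, so it falls in $J_{j+1}$ with probability at most $4\omega$.

The modified and true runs therefore differ with probability at most $(16k+4Q)\omega\le0.08$. The modified run does not depend on the coin. The success probability is at most $0.58<2/3$. ∎

### Placing a graph in the index set

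Let $N\ge3$. Let $\ell_0=0$, and let $\ell_1,\dots,\ell_N$ be affine functions with $|\ell_j|\le1$ on $X_0$. On the vertices $0,\dots,N$, take:

- the graph without edges, if $m=1$;
- the star centred at 0, if $m=2$;
- the complete graph, if $m=3$.

Assume that adjacent vertices carry different functions.

In the *finite game*, a query at $x$ discloses certain vertices together with their functions. For $m=1$, these are the maximizers of $\ell_j(x)$. For $m=2,3$, they are the vertices not exceeded by any neighbour, and both ends of each edge whose two values are equal. The answer also states why each vertex is disclosed.

**Lemma A.1** *Suppose a method solves the class of instances with $D=N+1$ if $m\le2$, or $D=1$ if $m=3$. Let its searches be global if $m=1$ and multi-local otherwise. Then some strategy for the finite game, with no more queries than the method has searches, returns for every such family a point $x$ satisfying*
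$$\max_j\ell_j(x)\le\min_{X_0}\max_j\ell_j+2\varepsilon$$
*with probability greater than $1/2$.*

*Proof* Let $\omega\le1/64$ be chosen below, and take $p_0,\dots,p_N$ independently and uniformly in $T$. Let $\Gamma$ be the drawing of the graph with these vertices and straight edges. Almost surely it has no crossings. Let $\lambda_j:\Gamma\to[0,1]$ be affine on edges, equal to 1 at $p_j$ and to 0 at the other vertices.

Let $W$ be the event that every simplex formed by $m+1$ of the points has determinant at least $3\omega$ in absolute value. By (BG), $W$ fails with probability $O(N^4\omega^{1/3})$. Any two points of $\Gamma$ lie on vertices or edges of one such simplex. There $\lambda_j$ is zero or a barycentric coordinate. So, on $W$, each $\lambda_j$ is $1/\omega$-Lipschitz for the Euclidean distance.

*The instance.* Define
$$\phi_j(t)=\max\Big\{0,\ 1-\frac{\|t-p_j\|}\omega,\ \max_{s\in\Gamma}\Big(\lambda_j(s)-\frac{\|t-s\|}{\omega^2}\Big)\Big\},$$
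$$\Delta(t)=\min\Big\{\|t-p_0\|,\ \min_j\frac{\|t-p_j\|}\omega,\ \frac{\operatorname{dist}(t,\Gamma)}{\omega^2}\Big\},$$
$$h(x,t)=\sum_{j=1}^N\phi_j(t)\ell_j(x)-\frac{2N}{\omega^2}\Delta(t).$$
On $W$ we have $\phi_j=\lambda_j$ on $\Gamma$. Thus $h(x,\cdot)$ interpolates the values $\ell_j(x)$ linearly along the edges.

The sum in the definition of $h$ is $N/\omega^2$-Lipschitz in $t$. If $t\notin\Gamma$, moving towards a point of $\Gamma$ that attains the minimum in $\Delta(t)$ decreases $\Delta$ at rate at least 1, and so strictly increases $h$. Also, $\Delta\ge\operatorname{dist}(\cdot,\Gamma)$, so $h(x,t)$ is at most the value at a nearest point of $\Gamma$.

Therefore the local and global maximizers on $T$ are exactly those on $\Gamma$. On $W$ the instance belongs to the class, with $L=O(N/\omega^4)$. The answer to a search is determined by the answer in the finite game and the positions of the disclosed vertices.

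*Evaluations.* Let $I$ consist of vertex 0 and the vertices disclosed so far. Define $h^I$ by the same formulas, with the same coefficient $2N/\omega^2$, using only the subgraph $\Gamma_I$ induced by $I$.

For $t\in T$, put $r=\min_{i\in I}\|t-p_i\|<2$. Call $t$ *safe* if it has distance at least $8\omega$ from every vertex outside $I$, and at least $4\omega r$ from every edge with an end outside $I$.

At a safe point, on $W$, we have $h=h^I$. To see this, let $i\in I$ attain $r$, and let $s\in\Gamma\setminus\Gamma_I$. Then $\|t-s\|\ge4\omega r$, and
$$\lambda_j(s)-\frac{\|t-s\|}{\omega^2}\le\lambda_j(p_i)+\frac r\omega-\frac{\|t-s\|}{2\omega^2}\le\lambda_j(p_i)-\frac r\omega .$$
This is dominated by the first two terms in $\phi_j$. In particular, $\phi_j(t)=0$ for $j\notin I$. The omitted terms of $\Delta$ are at least $8$ or at least $r/\omega$, so they do not affect the minimum.

Now condition on the positions of the vertices in $I$, and fix $t$. With probability $1-O(N\sqrt\omega)$, all other vertices are at least $\sqrt\omega\ge8\omega$ away from $t$. Consider an edge from $p$ to $p_j$, with $j\notin I$, and condition on $p$. If $p$ is a vertex of $I$, or if $\|t-p\|\ge\sqrt\omega$, the edge can pass closer than $4\omega r$ to $t$ only when $p_j$ lies in a cone with apex $p$ and angle $O(\sqrt\omega)$. Hence $t$ is unsafe with probability $O(N^2\sqrt\omega)$.

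*The strategy.* Draw the positions and run the method. Answer searches through the finite game and evaluations using $h^I$. The undisclosed positions stay independent of everything the method has seen, so some evaluation is unsafe with probability $O(QN^2\sqrt\omega)$.

Take $\omega=(2NQ)^{-c}$ with a sufficiently large absolute constant $c$. Then this event and the failure of $W$ each have probability at most $1/12$. The strategy succeeds with probability at least $\frac23\cdot\frac{11}{12}-\frac1{12}>\frac12$. ∎

### Proof of Theorem 5.2

Let $X_0=[-1,1]^\nu$ and $r_j=4^{-j}$. For $i\le\nu$ and $j\le k$, choose independently a uniform sign $b_{ij}$ and a number $\theta_{ij}$ uniform in $[1,\frac43]$. Define $N=\nu k$ functions by
$$c_{ij}=2\sum_{l\le j}r_lb_{il},\qquad \ell_{ij}(x)=r_j\big(\theta_{ij}r_j+b_{ij}(c_{i,j-1}-x_i)\big).$$
All of them are nonpositive at the point $x_i=c_{ik}$. Together with $\ell_0=0$, their min-max value is 0.

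Almost surely, no query in the finite game produces a tie involving a pair $(i,j)$ that is not yet disclosed. Indeed, fix the strategy's random choices, the signs, and one of the finitely many histories of disclosed indices. The query then depends only on the disclosed $\theta$'s, and a tie would prescribe $\theta_{ij}$ in terms of the other $\theta$'s. Thus, in both cases of the theorem, a newly disclosed vertex must be a global maximizer.

Given a query $x$, define recursively
$$\mu_{i0}=0,\qquad \tau_{ij}=\operatorname{sign}(x_i-\mu_{i,j-1}),\qquad \mu_{ij}=\mu_{i,j-1}+2r_j\tau_{ij},$$
with $\operatorname{sign}0=1$, and put
$$v_{ij}=r_j\big(\theta_{ij}r_j+|x_i-\mu_{i,j-1}|\big).$$

Suppose $b_{il}=\tau_{il}$ for all $l<j$. Then $\ell_{ij}(x)\le v_{ij}$, with equality if $b_{ij}\ne\tau_{ij}$. Moreover, for $l>j$,
$$\ell_{il}(x)\le\frac{r_j}4\Big(\frac{r_j}3+\frac{8r_j}3+|x_i-\mu_{i,j-1}|\Big)<v_{ij}. \tag{9}$$
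The same estimate shows, without any condition on the signs, that $v_{ij}$ is strictly decreasing in $j$.

Inspect the signs $b_{ij}$ in decreasing order of $v_{ij}$, and stop at the first *mismatch* $b_{ij}\ne\tau_{ij}$. Apply the preceding estimates to this pair and to the first uninspected pair in each other row. They show that no uninspected function exceeds the one at which we stopped. So the inspected signs and the $\theta$'s determine the answer to the query, and each query uncovers at most one new mismatch.

A successful output has $\max\ell_{ij}\le2\varepsilon<16^{-k}$, whereas a first mismatch gives a value of at least $16^{-k}$. Inspection at a successful output thus uncovers all remaining signs without a mismatch.

Each newly uncovered sign is a mismatch with conditional probability $1/2$. Success with at most $N/4$ queries therefore requires at most $N/4$ mismatches in $N$ fair trials. By Hoeffding's inequality, this has probability at most $e^{-N/8}\le e^{-2}$. Lemma A.1 completes the proof. ∎

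### Proof of Theorem 5.3

Let $X_0$ be the unit ball, and put
$$k=\Big\lfloor\Big(\frac{\nu}{1024\ln\nu}\Big)^{1/3}\Big\rfloor,\qquad a=\frac1{2\sqrt k},\qquad \theta=\frac a{4k}.$$
Then $9\varepsilon\le\theta$. Choose $v_1,\dots,v_k$ independently and uniformly in $\{\pm\nu^{-1/2}\}^\nu$, and set
$$\ell_1(x)=\tfrac13(a-v_1^Tx),\qquad \ell_j(x)=\tfrac13\big((v_{j-1}-v_j)^Tx-\theta\big)\quad(2\le j\le k).$$
For $x\in X_0$ independent of $v_j$, Hoeffding's inequality gives
$$\Pr\{|v_j^Tx|\ge\theta/2\}\le2e^{-\nu\theta^2/8}\le2\nu^{-2}. \tag{10}$$

By (10), with probability $1-o(1)$ all eigenvalues of the Gram matrix of the $v_j$ are at least $1/2$. The equations $v_j^Tx=a$, $j\le k$, then have a solution with $\|x\|^2\le2ka^2<1$. At this point every $\ell_j$ is nonpositive.

On the other hand,
$$\max_j\ell_j(x)\le3\varepsilon\quad\Longrightarrow\quad v_k^Tx\ge a-2k\theta=a/2. \tag{11}$$

(i) Consider a strategy with at most $k-1$ queries in the game on the star. Modify the run by answering query $q$ using only $\ell_0,\dots,\ell_q$. That query is then independent of $v_q,\dots,v_k$.

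By (10), with probability $1-o(1)$, all the omitted functions are negative at their respective queries. The modified and true runs then coincide. The output of the modified run is independent of $v_k$. By (10) and (11), the success probability is $o(1)$, and Lemma A.1 applies.

(ii) Take independent uniform points $p_j\in[0,1]$. Put
$$\omega=\frac1{n^3Q},\qquad \alpha_j(t)=\max\{0,1-|t-p_j|/\omega\},$$
$$h(x,t)=-\varepsilon t+\sum_{j=1}^k\alpha_j(t)\max\{0,\ell_j(x)\}.$$
With probability $1-o(1)$, the supports of the $\alpha_j$ are disjoint and lie in $(0,1)$. The instance then satisfies every assumption except polynomiality.

If $\ell_j(x)\le0$, term $j$ vanishes identically in $t$. Use the modified run of part (i), and answer evaluations using only the terms introduced so far. An evaluation meets the support of an omitted term with probability at most $2k\omega$. So the two runs again coincide with probability $1-o(1)$.

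On the events above the optimal value is 0, and an $\varepsilon$-solution satisfies $\ell_j(x)\le u+\varepsilon\le3\varepsilon$ for all $j$. The conclusion follows from (10) and (11). ∎

### Proof of Theorem 5.4

Let $X_0$ be the unit ball, $k=\lfloor\nu/2\rfloor$ and $a=1/(2\sqrt k)$. Suppose the method makes $k-1$ searches, adding redundant ones if necessary. Let $x^1,\dots,x^{k-1}$ be the search points, and let $(x^k,u)$ be the output.

Divide $T$ into $2(Q+k)$ equal cells, and begin by answering according to $h=-\varepsilon t$. When $x^q$ is announced, update $h$ as follows:

1. Choose a unit vector $v_q$ orthogonal to $x^1,\dots,x^q$ and $v_1,\dots,v_{q-1}$. This is possible because $2q-1<\nu$.
2. Choose an unused cell whose interior contains no previous evaluation point. Let $\alpha_q$ be the tent function of height 1 on that cell.
3. Add $\alpha_q(t)\ell_q(x)$ to $h$, where
$$\ell_1(x)=\tfrac13(a-v_1^Tx),\qquad \ell_q(x)=\tfrac13(v_{q-1}-v_q)^Tx\quad(q\ge2).$$

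The new term vanishes at all earlier evaluation indices and at all earlier search points. Every answer is therefore correct for the final instance. That instance has at most $3k+2\le2n$ breakpoints in $t$ and, for almost every $x$, no flat piece. So it belongs to the class.

All the $\ell_q$ vanish at $a\sum_qv_q\in X_0$, so the optimal value is 0. At the output, however, $\sum_q\ell_q(x^k)=a/3$. Feasibility at the peaks of the tents requires
$$u\ge\frac a{3k}-\varepsilon=\frac1{6k^{3/2}}-\varepsilon>2\varepsilon .$$
The output is not an $\varepsilon$-solution. ∎
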